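# FASTER RATES AND EXACT MINIMAX CONSTANTS IN DECONVOLUTION FROM REPLICATED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We estimate a density and its derivatives from replicated measurements with a known error distribution, whose characteristic function may have zeros. Conditioning on the differences between replicates leads to an information function, and to estimators that improve on the risk bounds of Meister and Neumann (2010). When this function has a polynomial lower bound and the errors have enough moments, we obtain the exact asymptotic minimax $L_2$-risk over Sobolev classes, provided that the smoothness is large enough or a regularity condition holds. Under the polynomial bound and the regularity condition, we also find the pointwise minimax rate over Hölder classes of bounded densities. For uniform errors and a fixed number $k\ge2$ of replicates, the minimax rate for a $\beta$-smooth density is $(n\log n)^{-2\beta/(2\beta+3)}$, which is faster than the known rate $n^{-2\beta/(2\beta+3)}$. For Cantor errors the gain is a power of $n$, and every further replicate improves the exponent.

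*Key words and phrases:* Ancillary statistic, characteristic function, deconvolution, minimax risk, Pinsker constant, repeated measurements.

## 1. Model and Assumptions

In density deconvolution one wants to recover the density $f_X$ of a variable that is seen only through additive noise. We write $g^{ft}(t)=\int e^{itx}g(x)dx$, and $f_\varepsilon^{ft}$ for the characteristic function of the error $\varepsilon$, whether or not $\varepsilon$ has a density. The classical theory of Carroll and Hall (1988), Stefanski and Carroll (1990), and Fan (1991) excludes zeros of $f_\varepsilon^{ft}$. If this function decays like $|t|^{-\alpha}$ and $f_X$ has smoothness $\beta$, the squared risk is then of order $n^{-2\beta/(2\beta+2\alpha+1)}$. Our interest is in errors for which $f_\varepsilon^{ft}$ may oscillate and vanish. Four examples accompany the theory.

(a) *Truncated densities.* The error density vanishes outside $[u_0,u_1]$, and is positive and Lipschitz continuous on $[u_0,u_1]$. The uniform and truncated normal densities are of this kind.

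(b) *The Cantor distribution.* Here $\varepsilon=\sum_{r\ge1}3^{-r}\xi_r$ with independent symmetric signs $\xi_r$, so that $f_\varepsilon^{ft}(t)=\prod_{r\ge1}\cos(3^{-r}t)$.

(c) *Distributions with finite support*, such as the discrete uniform.

(d) *A Laplace density convolved with a continuous or discrete uniform distribution.*

With one measurement per unit, zeros can slow down convergence (Hall and Meister (2007)). The classical rate can be recovered under tail conditions on $f_X$; see Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). We consider the replicated model

$$Y_{j,k}=X_j+\varepsilon_{j,k},\qquad j=1,\dots,n,\quad k=1,\dots,k_j. \tag{1.1}$$

All variables on the right are independent, the $X_j$ have density $f_X$, and the $\varepsilon_{j,k}$ have the known distribution of $\varepsilon$. The numbers $k_j\ge1$ are nonrandom and may depend on $n$. Much of the literature on (1.1) deals with an unknown error distribution, e.g., Delaigle, Hall and Meister (2008), Comte and Kappus (2015), and Capitao-Miniconi, Gassiat and Lehéricy (2024). We do not treat that problem.

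The closest earlier work is that of Meister and Neumann (2010). For $k_j=2$ they assumed

$$\rho(t):=\sup_\tau|f_\varepsilon^{ft}(\tau)f_\varepsilon^{ft}(t-\tau)|\ge c(1+|t|)^{-\alpha}, \tag{1.2}$$

and estimated $f_X^{(l)}$ with squared risk $O\{n^{-2(\beta-l)/(2\beta+2\alpha+1)}\}$, both at a point and in $L_2$. Their matching lower bounds require an error density with heavy tails, and apply to none of (a)–(d). We show that their rate is not optimal in examples (a) and (b), and we identify the quantity that should replace $\rho$.

The data on unit $j$ are equivalent to $Y_{j,1}$ together with

$$D_j=(Y_{j,2}-Y_{j,1},\dots,Y_{j,k_j}-Y_{j,1}),$$

which is empty if $k_j=1$. The vector $D_j$ is a function of the errors alone. Let $\mu_j$ be the conditional distribution of $\varepsilon_{j,1}$ given $D_j$. It is observable, and $Y_{j,1}$ has conditional density $f_X*\mu_j$. We define

$$\phi_j(t)=\int e^{itu}\mu_j(du),\qquad I_n(t)=\frac1n\sum_{j=1}^n\mathbb E|\phi_j(t)|^2, \tag{1.3}$$

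and call $I_n$ the *information function*. It is even, continuous, and at most one. We write $\iota_k(t)$ for $\mathbb E|\phi_j(t)|^2$ when $k_j=k$. If $k_j\ge2$, then

$$f_\varepsilon^{ft}(t-\tau)f_\varepsilon^{ft}(\tau)=\mathbb E\big[\phi_j(t)\exp\{i\tau(Y_{j,2}-Y_{j,1})\}\big],$$

so that

$$\iota_k(t)\ge\rho(t)^2\qquad(k\ge2). \tag{1.4}$$

This also explains where the gain comes from. The estimator of Meister and Neumann weights $e^{itY_{j,1}}$ by a single exponential function of the difference, whereas any function of $D_j$ is available. By the Cauchy–Schwarz inequality, the unbiased weight with the smallest second moment is proportional to $\overline{\phi_j(t)}$. It gives most influence to those units whose differences say most about their errors.

Conditioning on differences in a location model goes back to Fisher (1934) and Pitman (1939). After conditioning, (1.1) is a heteroscedastic model, and our weights are those of Delaigle and Meister (2008) with an expectation in the denominator. Their theory does not apply here, since the $\phi_j$ are random and may all oscillate and vanish. The fact that large gaps between replicates are informative is also used, for identification, by Luo (2026).

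We use two conditions, with constants that do not depend on $n$ or $t$.

**(A1)** $I_n(t)\ge c_\varepsilon(1+|t|)^{-2\alpha}$ for some $c_\varepsilon>0$ and $\alpha\ge0$.

**(A2)** $\mathbb E\varepsilon^2<\infty$ and, with $w_j=\int(1+u^2)\mu_j(du)$,

$$J_n(t):=\frac1n\sum_{j=1}^n\mathbb E\big[w_j\{|\phi_j(t)|^2+|\phi_j'(t)|^2\}\big]\le C_\varepsilon I_n(t).$$

By (1.4), condition (A1) follows from (1.2) whenever a fixed positive proportion of the units is replicated. Condition (A2) is used only for lower bounds, and one of them can do without it. It implies $|I_n'|\le2C_\varepsilon^{1/2}I_n$. Thus, under both conditions, $\log I_n$ is Lipschitz continuous uniformly in $n$. For a fixed number $k\ge2$ of replicates, both conditions hold in all four examples.

## 2. Density Estimation

Suppose that $I_n$ has no zeros. We estimate $f_X^{ft}$ by

$$\widehat\varphi_n(t)=\frac1{nI_n(t)}\sum_{j=1}^ne^{itY_{j,1}}\overline{\phi_j(t)}.$$

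For an even, compactly supported filter $\lambda$ with values in $[0,1]$, we estimate the $l$th derivative of $f_X$ by

$$\widehat f^{(l)}_\lambda(x)=\frac1{2\pi}\int e^{-itx}(-it)^l\lambda(t)\widehat\varphi_n(t)\,dt. \tag{2.1}$$

Throughout, $l$ is an integer with $0\le l<\beta$, and $b=\beta-l$. The rate is expressed through the unique solution $T_n>0$ of

$$T_n^{2b}\,V_n(T_n)=n,\qquad V_n(T)=\int_{-T}^T\frac{t^{2l}}{I_n(t)}\,dt. \tag{2.2}$$

Under (A1) we have $cT^{2l+1}\le V_n(T)\le CT^{2l+1}(1+T)^{2\alpha}$. Hence $T_n\to\infty$, $V_n(T_n)\to\infty$, and

$$T_n^{-2b}=O\{n^{-2(\beta-l)/(2\beta+2\alpha+1)}\}. \tag{2.3}$$

Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. For the pointwise risk, let $\mathcal H(x_0,\beta,L,M)$ be the set of $\lfloor\beta\rfloor$ times differentiable densities $f\le M$ such that

$$|f^{(\lfloor\beta\rfloor)}(y)-f^{(\lfloor\beta\rfloor)}(x_0)|\le L|y-x_0|^{\beta-\lfloor\beta\rfloor}\quad\text{for all }y.$$

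A uniform bound on $f$ is also used in the proof of Theorem 2.1 of Meister and Neumann. It is automatic if the Hölder condition holds at every point. We fix a kernel $K$ such that $K^{ft}$ is infinitely differentiable, even, supported on $[-1,1]$, equal to one near zero, and takes values in $[0,1]$.

**Theorem 2.1.** *Suppose that $I_n$ has no zeros, and let $\lambda(t)=K^{ft}(t/T_n)$. Then*

$$\sup_{f_X\in\mathcal H(x_0,\beta,L,M)}\mathbb E\big|\widehat f_\lambda^{(l)}(x_0)-f_X^{(l)}(x_0)\big|^2\le(CL^2+M)\,T_n^{-2b},$$

*where $C$ depends only on $K$, $\beta$ and $l$.*

For the integrated risk, put $\omega(t)=(1+|t|)^\beta$ and $\|f\|_\omega^2=\int\omega^2|f^{ft}|^2$. Let $\mathcal S(\beta,L)$ be the set of densities with $\|f\|_\omega^2\le L$. We use the filter of Pinsker (1980),

$$\lambda_n(t)=\{1-\kappa_na(t)\}_+,\qquad a(t)=\omega(t)/|t|^l,$$

where $\kappa_n>0$ solves

$$\frac1{n\kappa_n}\int\frac{t^{2l}a(t)\lambda_n(t)}{I_n(t)}\,dt=L. \tag{2.4}$$

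The left side decreases continuously from $\infty$ to $0$ as a function of $\kappa_n$, strictly so while it is positive. The solution therefore exists and is unique. Let

$$R_n=\frac1{2\pi n}\int\frac{t^{2l}\lambda_n(t)}{I_n(t)}\,dt. \tag{2.5}$$

**Theorem 2.2.** *Suppose that $I_n$ has no zeros. Then, for every $n$,*

$$\sup_{f_X\in\mathcal S(\beta,L)}\mathbb E\big\|\widehat f_{\lambda_n}^{(l)}-f_X^{(l)}\big\|_2^2\le R_n.$$

*Under* (A1), *$R_n\asymp T_n^{-2b}$.*

By (1.4) and (2.3), these bounds are never of larger order than those in Theorems 2.1 and 2.2 of Meister and Neumann. They also cover unequal numbers of replicates, a design for which those authors proposed an estimator but left the asymptotics open. The filters depend on the smoothness class, and we do not address adaptation.

## 3. Lower Asymptotic Risk Bounds

The infima below extend over all estimators based on the data (1.1).

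**Theorem 3.1.** *Suppose that* (A1) *and* (A2) *hold. Then, for all $L,M>0$,*

$$\inf_{\widetilde f}\sup_{f_X\in\mathcal H(x_0,\beta,L,M)}\mathbb E\big|\widetilde f-f_X^{(l)}(x_0)\big|^2\asymp T_n^{-2b}.$$

For the integrated risk, even the constant in Theorem 2.2 cannot be improved.

**Theorem 3.2.** *Suppose that* (A1) *holds and that $\mathbb E|\varepsilon|^q<\infty$ for some $q>\alpha/b$. Suppose also that $b>\alpha/2$ or that* (A2) *holds. Then, for all $L>0$,*

$$\inf_{\widetilde f}\sup_{f_X\in\mathcal S(\beta,L)}\mathbb E\big\|\widetilde f-f_X^{(l)}\big\|_2^2=\{1+o(1)\}R_n.$$

In particular, if $k_j\ge2$ and $\beta-l>\alpha/2$, the exact minimax risk is $\{1+o(1)\}R_n$ for *every* error distribution that satisfies (1.2) and has a finite variance. No density or further regularity of $f_\varepsilon^{ft}$ is required. The fourth example of Meister and Neumann has a characteristic function that vanishes on intervals and a density of order $x^{-2}$. It is covered when $\beta-l>\alpha$.

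Our proof follows the route to Pinsker's bound through the van Trees inequality (Gill and Levit (1995)), with perturbations spread over a growing interval. For direct observations on the line, see Golubev (1992) and Dalelane (2005). The additional task here is to control the Fisher information under the random, unrestricted distributions $\mu_j$.

## 4. Rates for the Examples

In this section, the pointwise and integrated minimax risks are the left sides in Theorems 3.1 and 3.2. The parameters $\beta>l$ and $L,M>0$ are arbitrary.

**Theorem 4.1.** *In example* (a), *let the $k_j$ be bounded, and suppose that $N_n=\sum_jk_j(k_j-1)\ge cn$ for some $c>0$. Then* (A1) *and* (A2) *hold, and for $k\ge2$,*

$$\iota_k(t)\sim2k(k-1)f_\varepsilon(u_0)f_\varepsilon(u_1)\,\frac{\log|t|}{t^2}\qquad(|t|\to\infty). \tag{4.1}$$

*The pointwise minimax risk is of order $(n\log n)^{-2b/(2\beta+3)}$. The integrated minimax risk is asymptotically equivalent to*

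$$\frac{(2\beta+3)L}{2\pi(2l+3)}\left\{\frac{b}{(\beta+l+3)\,L\,f_\varepsilon(u_0)f_\varepsilon(u_1)\,N_n\log n}\right\}^{2b/(2\beta+3)}.$$

Here $\rho(t)=O(1/|t|)$, so (1.2) requires $\alpha\ge1$. Thus replication does more than compensate for the zeros of the uniform characteristic function: the rate is strictly faster than the classical rate for $\alpha=1$. The effective sample size is proportional to the number of within-unit pairs, multiplied by $\log n$.

In the next example the exponent itself changes.

**Theorem 4.2.** *In example* (b), *let $k_j=k\ge2$. Then* (A1) *and* (A2) *hold. Both minimax risks are of order $n^{-2b/(2\beta+2\alpha_k+1)}$, where the numbers $\alpha_k$ depend only on $k$ and satisfy*

$$0.153<\alpha_2<0.163,\qquad 0<\alpha_{k+1}\le\alpha_k/2.$$

*In contrast,* (1.2) *fails for every $\alpha<\log_32=0.630\ldots$*

In the remaining examples the rate of Meister and Neumann is the right one, and our results supply the lower bounds and the exact $L_2$-constant.

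**Proposition 4.3.** *Let $k_j=k\ge2$. Put $\alpha=0$ in example* (c). *In example* (d), *put $\alpha=3$ for the continuous and $\alpha=2$ for the discrete uniform distribution. Then $I_n(t)\asymp(1+|t|)^{-2\alpha}$, and* (A2) *holds.*

## 5. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write

$$\widehat\varphi_n(t)=\frac1{nI_n(t)}\sum_je^{itX_j}G_j(t),\qquad G_j(t)=e^{it\varepsilon_{j,1}}\overline{\phi_j(t)}.$$

The function $G_j$ is independent of $X_j$, and $\mathbb EG_j(t)=\mathbb E|G_j(t)|^2=\mathbb E|\phi_j(t)|^2$. Consequently,

$$\mathbb E\widehat\varphi_n(t)=f_X^{ft}(t),\qquad\operatorname{Var}\widehat\varphi_n(t)\le\frac1{nI_n(t)}. \tag{5.1}$$

**Proof of Theorem 2.1.** Let $T=T_n$. By (5.1), the estimator has mean

$$\int T^{l+1}K^{(l)}\{T(x_0-y)\}f_X(y)\,dy.$$

The kernel is rapidly decreasing and reproduces polynomials. The density $f_X$ differs from its Taylor polynomial of degree $\lfloor\beta\rfloor$ at $x_0$ by at most $L|y-x_0|^\beta$. The bias is therefore at most $LT^{-b}\int|u|^\beta|K^{(l)}(u)|du$ in absolute value.

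The estimator is a sum of $n$ independent terms. In the $j$th term, condition on the errors, bound the density of $X_j$ by $M$, and apply Plancherel's identity. The variance is then at most

$$\frac M{2\pi}\sum_j\int\frac{t^{2l}\lambda(t)^2\,\mathbb E|G_j(t)|^2}{n^2I_n(t)^2}\,dt\le\frac{MV_n(T)}{2\pi n}=\frac M{2\pi}T^{-2b}.\qquad\square$$

**Proof of Theorem 2.2.** We have $t^{2l}(1-\lambda_n)^2\le\kappa_n^2\omega^2$. Hence every $s\ge0$ with $\int\omega^2s\le L$ satisfies, by (2.4),

$$\int t^{2l}\Big\{(1-\lambda_n)^2s+\frac{\lambda_n^2}{nI_n}\Big\}dt\le\kappa_n^2L+\int\frac{t^{2l}\lambda_n^2}{nI_n}\,dt=2\pi R_n. \tag{5.2}$$

The risk bound follows from (5.1) and Plancherel's identity, with $s=|f_X^{ft}|^2$.

For $s_n=\lambda_n/(nI_n\kappa_na)$, direct calculation gives

$$\int\omega^2s_n=L,\qquad\int\frac{t^{2l}s_n}{1+nI_ns_n}\,dt=2\pi R_n. \tag{5.3}$$

Splitting the last integral at $|t|=T_n$ yields $2\pi R_n\le(1+L)T_n^{-2b}$.

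Conversely, the expression in braces in (5.2) is at least $s/(1+nI_ns)$. Take $s=4^{-\beta}L/(nI_n)$ on $\{1\le|t|\le T_n\}$ and $s=0$ elsewhere. Then $\int\omega^2s\le L$ by (2.2), and we obtain $R_n\ge c\{V_n(T_n)-V_n(1)\}/n$. Under (A1), $V_n(1)$ is bounded and $V_n(T_n)\to\infty$. Thus $R_n\ge cT_n^{-2b}$ for large $n$. $\square$

**Proof of Theorem 3.1.** Only the lower bound remains to be shown. By translation we may take $x_0=0$. Let $T=T_n$. Let $f_0$ be a Cauchy density whose scale is so large that $f_0\in\mathcal H(0,\beta,L/2,M/2)$.

Choose a real Schwartz function $v$ with $v^{ft}$ supported on $[-1,1]$, $v(0)=1$, and $v^{(r)}(0)=0$ for $1\le r\le l$. To obtain one, start from any such $v_0$ with $v_0(0)=1$, ignoring the derivative conditions, and multiply it by the Taylor polynomial of degree $l$ of $1/v_0$. For a small $c_0>0$, put

$$g(x)=\int_2^T\cos(tx-l\pi/2)\,\nu(t)\,dt,\qquad\nu(t)=\frac{c_0T^bt^l}{nI_n(t)},\qquad h=vg.$$

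By (2.2), $\int_2^Tt^\beta\nu(t)dt\le c_0/2$. Therefore $g,\dots,g^{(\lfloor\beta\rfloor)}$ are bounded by $c_0$, and are Hölder continuous of order $\beta-\lfloor\beta\rfloor$ with constant $c_0$. For small $c_0$, it follows that $|h|\le f_0$ and that $h^{(\lfloor\beta\rfloor)}$ has Hölder constant at most $L/2$.

Further, $h^{ft}=(2\pi)^{-1}v^{ft}*g^{ft}$, where $|g^{ft}(t)|=\pi\nu(|t|)$ for $2\le|t|\le T$ and $g^{ft}=0$ elsewhere. In particular $\int h=0$, so $f_0+h\in\mathcal H(0,\beta,L,M)$. For large $n$,

$$h^{(l)}(0)=g^{(l)}(0)=\frac{c_0T^b\{V_n(T)-V_n(2)\}}{2n}\ge\frac{c_0}4T^{-b}. \tag{5.4}$$

The distribution of $D_j$ does not depend on $f_X$. Hence the $\chi^2$-divergence for unit $j$ between the hypotheses $f_0+h$ and $f_0$ is

$$\chi_j^2=\mathbb E\int\frac{(h*\mu_j)^2}{f_0*\mu_j}.$$

Jensen's inequality gives

$$(f_0*\mu_j)(y)\ge\frac c{\int\{1+(y-u)^2\}\mu_j(du)}\ge\frac c{2w_j(1+y^2)}.$$

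By Plancherel's identity,

$$\sum_j\chi_j^2\le C\sum_j\mathbb E\,w_j\int\big\{|h^{ft}\phi_j|^2+|(h^{ft}\phi_j)'|^2\big\}\le Cn\int\big\{|h^{ft}|^2+|(h^{ft})'|^2\big\}J_n.$$

The last expression in braces, evaluated at $t$, is at most $C\int_{-1}^1|g^{ft}(t-y)|^2dy$. By (A2) and the Lipschitz continuity of $\log I_n$, we have $J_n(t)\le CI_n(t-y)$ for $|y|\le1$. Therefore

$$\sum_j\chi_j^2\le Cn\int|g^{ft}|^2I_n\le\frac{CT^{2b}V_n(T)}n=C.$$

The divergence for the whole sample, $\prod_j(1+\chi_j^2)-1$, is thus bounded. A bounded divergence keeps the sum of the two error probabilities of every test away from zero (Tsybakov (2009, Theorem 2.2)). Together with (5.4), this proves the claim. $\square$

**Proof of Theorem 3.2.** Again only the lower bound is needed. Fix $\eta\in(0,1/10)$. Constants may depend on $\eta$, except for those denoted by $C_1$, which are absolute. All statements are for large $n$.

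Choose $0<\gamma<\gamma'<2b$ with $\gamma q>2\alpha$. If $b>\alpha/2$, require also $\gamma>\alpha$. With $T=T_n$, set

$$W=T^{\gamma'},\qquad B=\lceil T^{\gamma'-\gamma}\rceil,\qquad\Delta=2\pi B/W\asymp T^{-\gamma},\qquad U=C_0T.$$

By Theorem 2.2, we can take the constant $C_0$ so large that $LU^{-2b}\le\eta R_n$. Uniformly in $|t|\le2U$ and $|y|\le\Delta$, we have

$$P(|\varepsilon|>\eta W)=o\{I_n(t)\},\qquad I_n(t+y)/I_n(t)\to1. \tag{5.5}$$

The first relation follows from Markov's inequality and (A1). Under (A2), the second follows from the Lipschitz continuity of $\log I_n$. If $b>\alpha/2$, it follows from (A1), because the inequalities of Minkowski and Jensen give

$$|I_n^{1/2}(t+y)-I_n^{1/2}(t)|^2\le\mathbb E|e^{iy\varepsilon}-1|^2\le C|y|^{\min(q,2)}=o(T^{-2\alpha}).$$

*Step 1: Prior variances.* With $s_n$ as in (5.3), let $\bar s=\min\{s_n,1/(\eta nI_n)\}$. Then

$$\frac{\bar s}{1+nI_n\bar s}\ge(1-\eta)\frac{s_n}{1+nI_ns_n},\qquad\bar s\le(1+\eta^{-1})\frac{s_n}{1+nI_ns_n}. \tag{5.6}$$

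Consider those blocks $[r\Delta,(r+1)\Delta)$, $r\in\mathbb Z$, that lie in $[1,2U]$. They cover $[2,U]$, and each contains $B$ points of $(2\pi/W)\mathbb Z$. With each such point $t$ associate the functions $\sqrt{2/W}\cos(tx)$ and $\sqrt{2/W}\sin(tx)$. Enumerate all these functions as $e_m$; they are orthonormal on $[0,W]$. Let $t_m$ be the frequency of $e_m$, and let $\bar s_m$ be the average of $\bar s$ over the block containing $t_m$. Discard the indices with $\bar s_m=0$.

On each block, $\omega$, $t^{2l}$ and $I_n$ are constant up to a uniform factor $1+o(1)$. Each block carries $2B=W\Delta/\pi$ indices. Hence (5.3) and (5.6) give

$$\frac{2\pi}W\sum_m\omega(t_m)^2\bar s_m\le L+o(1),\qquad\max_m\frac{\omega(t_m)^2\bar s_m}W\le\frac CB,\qquad\sum_m\bar s_m\le CWR_n. \tag{5.7}$$

Since $s\mapsto s/(1+As)$ is concave for $A>0$, we also have

$$\frac1W\sum_m\frac{t_m^{2l}\bar s_m}{1+nI_n(t_m)\bar s_m}\ge\frac{1-o(1)}{2\pi}\int_{2\le|t|\le U}\frac{t^{2l}\bar s}{1+nI_n\bar s}\,dt\ge(1-3\eta)R_n. \tag{5.8}$$

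In the last step we used (5.6), and the fact that the omitted frequencies contribute at most $V_n(2)/n+LU^{-2b}\le\{\eta+o(1)\}R_n$ to the second integral in (5.3). We put $\sigma_m^2=(1-\eta)^6\bar s_m/W$.

*Step 2: A parametric family.* Let $v$ be the convolution of the indicator of $[0,1]$ with a smooth density supported on $[-\eta,\eta]$. Then $0\le v\le1$, $v=1$ on $[\eta,1-\eta]$, $v=0$ outside $[-\eta,1+\eta]$, and $\sum_{r\in\mathbb Z}v(x+r)=1$. Let $p$ be a smooth, compactly supported density that equals $p_0=1-7\eta$ on $[-3\eta,1+3\eta]$. Define

$$f_0(x)=\frac{p(x/W)}W,\qquad h_m(x)=v(x/W)e_m(x),\qquad f_\theta=f_0+\sum_m\theta_mh_m.$$

By periodicity, $\int h_m=0$ and $\|h_m\|_2\le1$. Also, $\|f_0\|_\omega^2=O(1/W)$. With $\Omega(\theta)^2=\sum_m\omega(t_m)^2\theta_m^2$, we claim that

$$\|f_\theta-f_0\|_\omega\le(\sqrt{2\pi}+C/W)\,\Omega(\theta). \tag{5.9}$$

To see this, write $S_\theta(x):=\sum_m\theta_me_m(x)=\sum_zc_ze^{-izx}$, where $z$ runs over $(2\pi/W)\mathbb Z$. Then $W\sum_z|c_z|^2\omega(z)^2=\Omega(\theta)^2$, and

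$$\omega(t)(f_\theta-f_0)^{ft}(t)=\sum_zc_z\,\omega(t)\,Wv^{ft}\{W(t-z)\}.$$

If $\omega(t)$ is replaced by $\omega(z)$ in this sum, we get the Fourier transform of $v(x/W)\sum_zc_z\omega(z)e^{-izx}$. Its squared $L_2$-norm is at most $2\pi\Omega(\theta)^2$, because $\sum_rv(x+r)^2\le1$. Now

$$|\omega(t)-\omega(z)|\le\beta\,\omega(z)|t-z|(1+|t-z|)^\beta,$$

and $v^{ft}$ decreases rapidly. The error of the replacement is thus at most $C\sum_z|c_z|\omega(z)\{1+W^2(t-z)^2\}^{-1}$. By the Cauchy–Schwarz inequality, its squared $L_2$-norm is at most $C\Omega(\theta)^2/W^2$. This proves (5.9).

Introduce the norm

$$\|\theta\|_*=\max\left\{\frac{\sqrt{2\pi/L}\;\Omega(\theta)}{1-\eta},\ \frac{W\|S_\theta\|_\infty}{\eta p_0}\right\}.$$

If $\|\theta\|_*\le1$, then $|f_\theta-f_0|\le\eta f_0$ and, by (5.9), $f_\theta\in\mathcal S(\beta,L)$.

*Step 3: The prior.* Let $P_\sigma$ make the $\theta_m$ independent and $N(0,\sigma_m^2)$-distributed, and let $E_\sigma$ be the corresponding expectation. By (5.7), the square of the first entry in $\|\theta\|_*$ has mean at most $(1-\eta)^4+o(1)$ and variance $O(1/B)$.

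For each $x$, the variable $WS_\theta(x)$ is centered normal with variance $O(WR_n)=O(T^{\gamma'-2b})$. Bernstein's inequality for trigonometric polynomials gives $\|S_\theta'\|_\infty\le2U\|S_\theta\|_\infty$. So $\|S_\theta\|_\infty$ is at most twice the maximum of $|S_\theta|$ over $O(UW)$ grid points. By the normal tail bound, $W\|S_\theta\|_\infty\to0$ in probability. Consequently,

$$P_\sigma(\|\theta\|_*\le1-\eta)\to1.$$

Let $\zeta(\theta)=\min\{1,(1-\|\theta\|_*)_+/\eta\}$. Our prior has the Lebesgue density $\Pi$ given by $\zeta^2dP_\sigma/E_\sigma\zeta^2$. It is Lipschitz continuous and supported on $\{\|\theta\|_*\le1\}$, and $E_\sigma\zeta^2\to1$. Write $\partial_m=\partial/\partial\theta_m$. Then $|\partial_m\zeta|$ is at most $1/\eta$ times the $\|\cdot\|_*$-norm of the $m$th unit vector. Hence, by (5.7),

$$\sigma_m|\partial_m\zeta|\le C\{B^{-1/2}+(WR_n)^{1/2}\}=o(1).$$

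Uniformly in $m$, therefore,

$$\int\frac{(\partial_m\Pi)^2}\Pi=\frac{E_\sigma(2\partial_m\zeta-\zeta\theta_m/\sigma_m^2)^2}{E_\sigma\zeta^2}\le\frac{1+o(1)}{\sigma_m^2}. \tag{5.10}$$

*Step 4: Fisher information.* For $\|\theta\|_*\le1$, the information about $\theta_m$ in the sample is

$$\mathcal J_m(\theta)=\sum_j\mathbb E\int\frac{(h_m*\mu_j)^2}{f_\theta*\mu_j}\le\frac1{1-\eta}\sum_j\mathbb EF(\mu_j),\qquad F(\mu)=\int\frac{(h_m*\mu)^2}{f_0*\mu},$$

where $0/0=0$. By the Cauchy–Schwarz inequality, $F$ is subadditive on finite measures, and

$$F(\mu)\le\mu(\mathbb R)\int h_m^2/f_0\le\mu(\mathbb R)W/p_0. \tag{5.11}$$

For a probability measure $\mu$, let $\mu'$ be its restriction to $[-\eta W,\eta W]$, and let $\delta=1-\mu'(\mathbb R)$. The function $h_m*\mu'$ vanishes outside $[-2\eta W,(1+2\eta)W]$. On this interval $f_0*\mu'=(1-\delta)p_0/W$. Moreover, $\|h_m*\mu'\|_2\le\|h_m*\mu\|_2+\delta$. If $\delta\le\eta$, we apply (5.11) to $\mu-\mu'$ and get

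$$F(\mu)\le\frac W{p_0}\left\{\frac{(\|h_m*\mu\|_2+\delta)^2}{1-\eta}+\delta\right\}.$$

If $\delta>\eta$, then (5.11) gives $F(\mu)\le W\delta/(p_0\eta)$. In either case,

$$F(\mu)\le\frac W{p_0}\left\{\frac{1+\eta}{1-\eta}\|h_m*\mu\|_2^2+C\delta\right\}.$$

For $\mu=\mu_j$, the expectation of $\delta$ is $P(|\varepsilon|>\eta W)=o\{I_n(t_m)\}$. Further,

$$\frac1n\sum_j\mathbb E\|h_m*\mu_j\|_2^2=\frac1{2\pi}\int|h_m^{ft}|^2I_n\le\{1+o(1)\}I_n(t_m)+C\int_{|y|>2\pi B}|v^{ft}(y)|^2dy.$$

Here we used (5.5) for frequencies within $\Delta$ of $\pm t_m$, and $I_n\le1$ elsewhere. The last integral decreases faster than any power of $T$, so it is $o\{I_n(t_m)\}$ by (A1). Altogether,

$$\mathcal J_m(\theta)\le(1+C_1\eta)\,nWI_n(t_m). \tag{5.12}$$

*Step 5: The van Trees inequality.* The functions $\tilde e_m=t_m^{-l}e_m^{(l)}$ are orthonormal on $[0,W]$. For an estimator $\widetilde f$ with finite maximal risk, put

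$$\widetilde\psi_m=\int_0^W\widetilde f\,\tilde e_m,\qquad\psi_m(\theta)=\int_0^Wf_\theta^{(l)}\tilde e_m.$$

By Leibniz's rule, and since $t_m\ge1$ and $\tilde e_m^2\le2/W$, the constant $\partial_m\psi_m$ satisfies

$$\partial_m\psi_m=t_m^l\Big\{\int_0^Wv(x/W)\tilde e_m(x)^2dx+O(1/W)\Big\}\ge(1-5\eta)t_m^l.$$

Let $\ell(\theta)$ be the likelihood ratio of the data with respect to $\theta=0$. It is a polynomial in $\theta$, and lies between $(1-\eta)^n$ and $(1+\eta)^n$ on the support of $\Pi$. Let $\mathbb E_\Pi$ refer to the joint distribution of $\theta$ and the data. Integration by parts in $\theta_m$ gives

$$\mathbb E_\Pi\big[(\widetilde\psi_m-\psi_m)\,\partial_m\log(\Pi\ell)\big]=\partial_m\psi_m.$$

The score $\partial_m\log\ell$ has mean zero given $\theta$. The Cauchy–Schwarz inequality, (5.10) and (5.12) now yield

$$\mathbb E_\Pi(\widetilde\psi_m-\psi_m)^2\ge\frac{(\partial_m\psi_m)^2}{\int\mathcal J_m\Pi+\int(\partial_m\Pi)^2/\Pi}\ge\frac{1-C_1\eta}W\cdot\frac{t_m^{2l}\bar s_m}{1+nI_n(t_m)\bar s_m}.$$

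We sum over $m$. By Bessel's inequality and (5.8), the maximal risk of $\widetilde f$ is at least $(1-C_1\eta)R_n$. Since $\eta$ is arbitrary, the proof is complete. $\square$

**Proof of Theorem 4.1.** Consider a unit with $k\ge2$ replicates, and drop the index $j$. Let $Z$ be $u_1-u_0$ minus the range of its errors; this is a function of $D$. Write $F_\varepsilon$ for the error distribution function and $d=u_1-u_0-z$. The density of $Z$ at $z\in(0,u_1-u_0)$ is

$$k(k-1)\int_{u_0}^{u_0+z}f_\varepsilon(u)f_\varepsilon(u+d)\{F_\varepsilon(u+d)-F_\varepsilon(u)\}^{k-2}du=A_kz+O(z^2),$$

where $A_k=k(k-1)f_\varepsilon(u_0)f_\varepsilon(u_1)$.

Given $D=(d_2,\dots,d_k)$, the first error has a density proportional to $f_\varepsilon(u)\prod_{r\ge2}f_\varepsilon(u+d_r)$. It is supported on an interval of length $Z$, and equals $Z^{-1}\{1+g(u)\}$ there. The function $g$ has integral zero and a Lipschitz constant bounded uniformly in $D$, so $|g|\le CZ$. Integration by parts gives, uniformly in $D$,

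$$|\phi(t)|=\left|\frac{\sin(tZ/2)}{tZ/2}\right|+O(1/|t|),\qquad|\phi(t)|+|\phi'(t)|\le C\min\{1,(|t|Z)^{-1}\}. \tag{5.13}$$

As $|t|\to\infty$,

$$\mathbb E\left\{\frac{\sin(tZ/2)}{tZ/2}\right\}^2=\frac{2A_k}{t^2}\int_0^{u_1-u_0}\frac{1-\cos(tz)}z\,dz+O(t^{-2})=\frac{2A_k\log|t|+O(1)}{t^2}.$$

Minkowski's inequality then yields (4.1). Also, $|\phi(t)|\ge1/2$ on the event $\{|t|Z\le1/2\}$, which has probability at least $c(1+|t|)^{-2}$. A positive proportion of the units is replicated, so (A1) holds with $\alpha=1$. Units with $k_j=1$ satisfy $|\phi_j|+|\phi_j'|=O(1/|t|)$. Hence, uniformly in $n$,

$$nI_n(t)\sim\Gamma_n\frac{\log|t|}{t^2},\qquad\Gamma_n=2f_\varepsilon(u_0)f_\varepsilon(u_1)N_n\asymp n.$$

The $w_j$ are bounded, and the second part of (5.13) gives $J_n(t)\le C(1+|t|)^{-2}\log(2+|t|)$. This proves (A2). Theorems 3.1 and 3.2 therefore apply, and (2.2) gives $T_n\asymp(n\log n)^{1/(2\beta+3)}$.

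To evaluate $R_n$, write $\kappa_n=\tau^{-b}$. Then $\tau\to\infty$, since $\kappa_n^2L\le2\pi R_n\to0$. Substituting $t=\tau x$ in (2.4) and (2.5), we find

$$L\sim\frac{2\tau^{2\beta+3}}{\Gamma_n\log\tau}\int_0^1x^{\beta+l+2}(1-x^b)dx=\frac{2b\,\tau^{2\beta+3}}{(\beta+l+3)(2\beta+3)\Gamma_n\log\tau},$$

$$R_n\sim\frac{\tau^{2l+3}}{\pi\Gamma_n\log\tau}\int_0^1x^{2l+2}(1-x^b)dx\sim\frac{(2\beta+3)L}{2\pi(2l+3)}\,\tau^{-2b}.$$

The first relation shows that $(2\beta+3)\log\tau\sim\log n$, and hence that $\tau^{2\beta+3}\sim(\beta+l+3)L\Gamma_n\log n/(2b)$. Inserting this in the second gives the stated formula. $\square$

**Proof of Theorem 4.2.** The difference of two errors is $2\sum_r3^{-r}d_r$ with $d_r\in\{-1,0,1\}$. Such an expansion is unique unless its digits are eventually all $1$ or all $-1$, an event of probability zero. Thus $D$ determines all differences between signs at the same position.

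Given these differences, the positions remain independent. At a position where the $k$ signs do not all agree, they are all known. Where they agree, which happens with probability $2^{1-k}$, the common sign is still symmetric. Hence $\phi(t)$ is a product of independent factors, the $r$th being $\exp(\pm i3^{-r}t)$ or $\cos(3^{-r}t)$. It follows that

$$\iota_k(t)=\prod_{r\ge1}\frac1{g_k(3^{-r}t)},\qquad g_k(x)=\frac1{1-2^{1-k}\sin^2x}\in[1,2].$$

The factors with $3^r>|t|$ have a product bounded away from zero, so (A1) holds with $2\alpha=\log_32$. Differentiating $\phi$ factor by factor gives

$$(\mathbb E|\phi'(t)|^2)^{1/2}\le\sum_r3^{-r}\{2\iota_k(t)\}^{1/2}.$$

Since the errors are bounded, (A2) follows, and Theorems 3.1 and 3.2 apply.

Let $H_m(x)=\prod_{r=0}^{m-1}g_k(3^rx)$, and let $A_m$ be its mean over the period $[0,\pi]$. The function $\log H_m$ has Lipschitz constant at most $C3^m$. So $H_m$ varies by a bounded factor on each interval of length $3^{-m}\pi$. From $H_{m+r}(x)=H_m(x)H_r(3^mx)$ we obtain $C^{-1}A_mA_r\le A_{m+r}\le CA_mA_r$. Fekete's lemma, applied in both directions, shows that $A_m\asymp\Lambda_k^m$ for some $\Lambda_k$. Put $\alpha_k=\frac12\log_3\Lambda_k$.

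For $x\in[0,\pi]$ we have $1/\iota_k(3^mx)\asymp H_m(x)$. Hence $\int_0^T1/\iota_k\asymp T^{1+2\alpha_k}$ for $T\ge1$. The interval $[cT,T]$ carries at least half of this integral if $c$ is small and $T$ is large. So $V_n(T)\asymp T^{2l+1+2\alpha_k}$, and $T_n\asymp n^{1/(2\beta+2\alpha_k+1)}$.

By Jensen's inequality, $\log\Lambda_k\ge\pi^{-1}\int_0^\pi\log g_k>0$. Since $g_k\ge g_{k+1}^2$, the same inequality gives $\Lambda_k\ge\Lambda_{k+1}^2$. Thus $0<\alpha_{k+1}\le\alpha_k/2$.

For $k=2$ we have $g_2(x)=4/(3+\cos2x)$, and

$$A_{m+1}=\frac1\pi\int_0^\pi\bar g(y)H_m(y)\,dy,\qquad\bar g(y)=\frac13\sum_{r=0}^2g_2\Big(\frac{y+r\pi}3\Big)=\frac{140}{99+\cos2y}.$$

The last identity holds because the three cosines are the roots of $4x^3-3x-\cos2y$; one evaluates the logarithmic derivative of this polynomial at $x=-3$. Therefore $7/5\le\Lambda_2\le10/7$, which gives the bounds on $\alpha_2$.

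Finally, let $t=3^m\pi/2$. For $r\le m$ and every $\tau$,

$$|\cos(3^{-r}\tau)\cos\{3^{-r}(t-\tau)\}|=|\cos(3^{-r}\tau)\sin(3^{-r}\tau)|\le1/2.$$

Thus $\rho(t)\le2^{-m}$, and (1.2) requires $\alpha\ge\log_32$. $\square$

**Proof of Proposition 4.3.** In example (c), with positive probability the first error is the smallest atom and the second is the largest. Their difference then identifies them, so $|\phi|=1$ on this event. Hence $I_n\ge c$, while $J_n\le C$ because the errors are bounded.

In example (d), condition (1.2) holds with the stated $\alpha$ (Meister and Neumann (2010, Section 1)). By (1.4) and $I_n\le J_n$, it suffices to show that $J_n(t)\le C(1+|t|)^{-2\alpha}$.

If $\sigma$ is the Laplace scale, then $f_\varepsilon>0$, $|f_\varepsilon'|\le f_\varepsilon/\sigma$, and $f_\varepsilon-\sigma^2f_\varepsilon''$ is the uniform distribution in question. Hence $|f_\varepsilon^{(r)}|\le Cf_\varepsilon$ for $r<\alpha$. The measure $|f_\varepsilon^{(\alpha)}|$ is at most $Cf_\varepsilon$ times the sum of Lebesgue measure and finitely many unit point masses. By the product rule, the conditional density $g(u)\propto f_\varepsilon(u)\prod_{r\ge2}f_\varepsilon(u+d_r)$ has the same properties. The constants and the number of point masses are bounded uniformly in $D$.

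From $|g'|\le Cg$ we get $\sup_u(1+|u|)g(u)\le C\int(1+|y|)g(y)dy\le Cw^{1/2}$. So the $\alpha$th derivatives of $g(u)$ and $ug(u)$ have total variation at most $Cw^{1/2}$. Consequently,

$$|\phi(t)|+|\phi'(t)|\le Cw^{1/2}(1+|t|)^{-\alpha}.$$

Since $\mathbb Ew^2\le\mathbb E(1+\varepsilon^2)^2<\infty$, the bound on $J_n$ follows. $\square$
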